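\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{property}{Property}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sch}{\mathcal S}
\newcommand{\Chat}{\widehat C}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\len}{\operatorname{length}}
\newcommand{\spr}{\operatorname{spread}}

\title{Optimal Stabilization Prefactors under a Gain Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\dot x=Ax+Bu$ be a controllable system with $n$ states, $r=\rank B$,
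and largest controllability index $\mu$. Quan and Wang showed that, over
unrestricted gains $K$, the best constant in
$\norm{e^{(A+BK)t}}\le Ce^{-\delta t}$ has order $\delta^{\mu-1}$ as
$\delta\to+\infty$. We ask how much gain this takes, and what is lost with
less. The least gain that gives the decay rate $\delta$ has order
$\delta^{n/r}$. Under the constraint $\norm K\le c\delta^g$, with $g\ge n/r$
and $c$ large, the best constant has order $\delta^{P(g)}$, where $P(g)$ is
the value of an explicit scheduling problem that depends only on the
controllability indices. In the generic case where the indices differ by at
most one, and for $\mu\ge2$, we find the least $g$ with $P(g)=\mu-1$. It
equals $n/r$ when $n/r<(\mu+\sqrt{\mu^2-4})/2$ and follows an infinite
staircase above this threshold. For such systems, the least order of the
gain and the least order of the prefactor can be attained together if and
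only if $n^2+r^2-\mu nr\le\gcd(n,r)^2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns the system
\begin{equation}\label{eq:system}
\dot x(t)=Ax(t)+Bu(t),\qquad A\in\R^{n\times n},\quad B\in\R^{n\times m},
\end{equation}
where the pair $(A,B)$ is always controllable. Vectors carry the Euclidean
norm and matrices the spectral norm. We write $[n]:=\{1,\dots,n\}$ and
\[
d_j:=\rank[B,AB,\dots,A^{j-1}B],\qquad r:=d_1,\qquad
\mu:=\min\{j:d_j=n\}.
\]
The controllability indices $\mu=\nu_1\ge\dots\ge\nu_r\ge1$ are determined by
$d_j=\sum_i\min\{j,\nu_i\}$.

\vskip 5pt
\noindent{\bf Motivation and significance}
The prefactor of a feedback $u=Kx$ at the decay rate $\delta>0$ is
\[
C(\delta,K):=\sup_{t\ge0}e^{\delta t}\norm{e^{(A+BK)t}}\in[1,+\infty].
\]
Quan and Wang \cite{QW} proved that
$\inf_KC(\delta,K)\asymp\delta^{\mu-1}$ as $\delta\to+\infty$. Their infimum
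puts no bound on $K$, and the feedback they construct has norm
$O(\delta^\mu)$. Is that much gain needed for the optimal prefactor? If less
is available, how much larger must the prefactor be? Both questions concern
the quantity
\begin{equation}\label{eq:Chat}
\Chat(\delta,\Gamma):=\inf\{C(\delta,K):K\in\R^{m\times n},\
\norm K\le\Gamma\}.
\end{equation}

With one input, the decay rate alone forces a gain of order $\delta^\mu$.
With several inputs, a feedback can couple the controllability chains so
that the short ones take over part of the gain required by the long ones.
We show that this sharing is free for some systems and raises the order of
the prefactor for others, and we determine the exact trade-off.

\vskip 5pt
\noindent{\bf Main results}
The answer is expressed through a scheduling problem for $n$ jobs of unit
duration. A \emph{schedule} is a finite list $\Sch=(S_s,\tau_s)_{s=1}^L$ of
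sets $S_s\subset[n]$ and durations $\tau_s>0$ such that the numbers
\[
a_i(s):=\sum_{s'\le s,\ i\in S_{s'}}\tau_{s'},\qquad 0\le s\le L,
\]
satisfy $a_i(L)=1$ for all $i\in[n]$. Thus $a_i(s)$ is the progress of job
$i$ after $s$ stages. Put
\[
\len\Sch:=\sum_{s=1}^L\tau_s,\qquad
\spr\Sch:=\sum_{i=1}^{n-1}\max_{0\le s\le L}\bigl(a_{i+1}(s)-a_i(s)\bigr).
\]
Let $\omega$ be the word obtained by writing $S_1,\dots,S_L$ one after
another, each in increasing order, and let $\omega^j$ be $\omega$ repeated
$j$ times. We call $\Sch$ \emph{admissible} if, for every $j\ge1$, each
strictly increasing subsequence of $\omega^j$ has at most $d_j$ terms.
Define
\begin{equation}\label{eq:P}
P(g):=\inf\{\spr\Sch:\Sch\text{ is admissible and }\len\Sch\le g\}.
\end{equation}

\begin{theorem}\label{thm:tradeoff}
Let $(A,B)$ be controllable.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $c_1>0$ such that $\Chat(\delta,c_1\delta^{n/r})=+\infty$ for
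all large $\delta$.
\item Let $g\ge n/r$. The infimum \eqref{eq:P} is finite and attained, and
it is the least of the values of finitely many linear programs. For each
sufficiently large $c$, there are $c_0,C_0,\delta_0>0$, depending on
$(A,B,g,c)$, such that
\begin{equation}\label{eq:main}
c_0\,\delta^{P(g)}\le\Chat(\delta,c\delta^g)\le C_0\,\delta^{P(g)},
\qquad\delta\ge\delta_0.
\end{equation}
A lower bound of this form holds for every $c>0$.
\item We have $P(g)\ge\mu-1$ for $g\ge n/r$, with equality for $g\ge\mu$.
\end{enumerate}
\end{theorem}

\begin{remark}
$(i)$ The least gain for the decay rate $\delta$ therefore has order
$\delta^{n/r}$. Its exponent is the average of the controllability indices,
whereas the least prefactor depends on their maximum.

$(ii)$ For the lower bound, we normalize the closed-loop matrix, join it to
the identity, and follow the singular values of a Lyapunov metric along the
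way. On a logarithmic scale they move like the jobs of an admissible
schedule. For the upper bound, a schedule gives the inverse of a closed-loop
matrix as a product of triangular matrices, with all poles at $-2\delta$.
\end{remark}

By Theorem~\ref{thm:tradeoff} and its proof, there is a least exponent $g_*$
for which some feedbacks satisfy $\norm{K_\delta}=O(\delta^{g_*})$ and
$C(\delta,K_\delta)=O(\delta^{\mu-1})$, namely
\[
g_*=\min\{g\ge n/r:P(g)=\mu-1\}\in[n/r,\mu].
\]
We compute it for \emph{balanced} pairs, that is, pairs with
$d_j=\min\{jr,n\}$ for all $j$. Equivalently, the indices differ by at most
one. Balanced pairs contain an open dense set of all pairs of a given size,
and they have $\mu=\lceil n/r\rceil$. If $\mu=1$, then $g_*=1$. For
$\mu\ge2$, set
\begin{equation}\label{eq:gk}
g_0:=\mu,\qquad g_{k+1}:=\mu-\frac1{g_k},\qquad
\xi:=\frac{\mu+\sqrt{\mu^2-4}}2 .
\end{equation}
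The sequence $(g_k)$ decreases strictly to $\xi$. Also $n/r\ne\xi$, since
$\xi=1$ for $\mu=2$ and $\xi$ is irrational for $\mu\ge3$.

\begin{theorem}\label{thm:staircase}
Let $(A,B)$ be balanced, with $\mu\ge2$. Then $P$ is convex and piecewise
linear on $[n/r,+\infty)$, and
\begin{equation}\label{eq:staircase}
g_*=
\begin{cases}
n/r,&\text{if }n/r<\xi,\\
g_k,&\text{if }g_{k+1}<n/r\le g_k,\quad k\ge0.
\end{cases}
\end{equation}
In particular, feedbacks with both $\norm{K_\delta}=O(\delta^{n/r})$ and
$C(\delta,K_\delta)=O(\delta^{\mu-1})$ exist if and only if
\begin{equation}\label{eq:arithmetic}
n^2+r^2-\mu nr\le\gcd(n,r)^2 .
\end{equation}
\end{theorem}

\begin{remark}
$(i)$ For these pairs, the optimal order of the prefactor requires the gain
exponent $\mu$ exactly when $n/r>\mu-1/\mu$. For $\mu=3$, the steps $g_k$ are
the ratios $3,\frac83,\frac{21}8,\frac{55}{21},\dots$ of Fibonacci numbers,
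and $\xi$ is the square of the golden ratio.

$(ii)$ The proof turns schedules into Littlewood--Richardson tableaux. An
identity for Schur polynomials then leads to an extremal problem for $\mu$
rectangular matrices, which has a symmetry that produces the recursion
\eqref{eq:gk}. For unbalanced pairs, Theorem~\ref{thm:tradeoff} still
determines $g_*$ by a finite computation, but we give no closed formula.
\end{remark}

\noindent{\bf Related work}
The closest work is \cite{QW}, whose controllable case corresponds to the
range $g\ge\mu$ of Theorem~\ref{thm:tradeoff}. From it we take the idea of
using negative powers of the closed-loop matrix together with the relations
that feedback cannot change. That fast poles force peaking was already shown
by Izmailov \cite{Izmailov}; see also Polyak and Smirnov \cite{PS}. Upper
estimates for particular designs appear in \cite{CGLW,LZC}, and the
unconstrained optimal prefactor of Schr\"odinger equations is studied in
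\cite{HQW}.

The size of the gain has its own literature. Mehrmann and Xu \cite{MX}
describe the conditioning of multi-input pole placement in terms of the gain
and the eigenvector matrix. Katewa and Pasqualetti \cite{KP} study local
minimizers of the gain for prescribed poles. We know of no earlier
determination of the order of \eqref{eq:Chat}.

Several of our tools have known origins. The link between singular values of
products and Littlewood--Richardson tableaux is due to Klyachko and is
surveyed in \cite{Fulton}. Logarithmic limits were used in that setting by
Speyer \cite{Speyer}, and our schedules are a form of Littelmann's dominant
paths \cite{Littelmann}. The schedule of length $n/r$ is McNaughton's
wrap-around rule \cite{McNaughton}. Inequality \eqref{eq:arithmetic} is the
known criterion for generic semistability of representations of the
Kronecker quiver with $\mu$ arrows, which rests on work of Kac; see
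\cite[Theorems~1.2 and~2.7]{DM}. Lemma~\ref{lem:beta} belongs to that
theory, and we include a direct proof by the usual reflection.

Section~\ref{sec:preliminaries} collects facts on closed-loop matrices and
schedules. The two theorems are proved in Sections~\ref{sec:tradeoff}
and~\ref{sec:staircase}. Examples follow in Section~\ref{sec:examples}, and
the deferred proofs are in Section~\ref{sec:appendix}.

\section{Preliminaries}
\label{sec:preliminaries}

The three properties below are proved in Appendix~\ref{app:properties}.

\subsection{Closed-loop matrices and their inverses}

If $M=A+BK$ and $C(\delta,K)<+\infty$, then
$(-M)^{-k}=\frac1{(k-1)!}\int_0^\infty t^{k-1}e^{Mt}\,dt$ for $k\ge1$. As in
\cite{QW}, this gives
\begin{equation}\label{eq:negative-powers}
\norm{M^{-k}}\le C(\delta,K)\,\delta^{-k},\qquad k\ge0.
\end{equation}

We also use Rosenbrock's theorem \cite{Rosenbrock}: a real $n\times n$
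matrix is similar to some $A+BK$ if and only if it has at most $r$
nonconstant invariant factors and their degrees majorize
$(\nu_1,\dots,\nu_r)$. Conjugation of partitions reverses majorization, so
for a nilpotent matrix $N_\infty$ the condition reads
\begin{equation}\label{eq:rank}
\rank N_\infty^{\,j}\ge n-d_j,\qquad j\ge1.
\end{equation}

\begin{property}\label{prop:realization}
Let $N_\delta\in\R^{n\times n}$ be invertible and converge, as
$\delta\to+\infty$, to a nilpotent matrix satisfying \eqref{eq:rank}. Then,
for large $\delta$, there are $K_\delta$ and $T_\delta$ such that
\[
A+BK_\delta=T_\delta N_\delta^{-1}T_\delta^{-1},\qquad
\norm{T_\delta}+\norm{T_\delta^{-1}}=O(1),\qquad
\norm{K_\delta}=O(\norm{N_\delta^{-1}}).
\]
\end{property}

\subsection{Schedules}

A schedule is \emph{monotone} if $|S_s\cap[i]|$ is nondecreasing in $s$ for
every $i$.

\begin{property}\label{prop:schedules}
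There is an admissible schedule of length $n/r$. Over monotone admissible
schedules, minimizing the spread under a bound on the length, or the length
under a bound on the spread, reduces to finitely many linear programs. The
minimum is attained whenever the problem is feasible.
\end{property}

Let $V:=\bigl(\binom{k-1}{i-1}\bigr)_{i,k\in[n]}$ be the upper triangular
Pascal matrix. By \cite{GV}, all its minors are nonnegative, and the minor
with rows $i_1<\dots<i_h$ and columns $k_1<\dots<k_h$ is positive when
$i_l\le k_l$ for all $l$.

\begin{property}\label{prop:rank}
Let $\Sch$ be admissible, and let $\Pi_s$ be the diagonal matrix with entries
$0$ on $S_s$ and $1$ elsewhere. Then $N_\infty:=\Pi_1V\cdots\Pi_LV$ is
nilpotent and satisfies \eqref{eq:rank}.
\end{property}

\section{Proof of Theorem~\ref{thm:tradeoff}}
\label{sec:tradeoff}

The first proposition extracts a schedule from arbitrary feedbacks, and the
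second builds feedbacks from a schedule.

\begin{proposition}[Lower bound]\label{prop:lower}
Suppose that, along a sequence $\delta\to+\infty$, invertible matrices
$M=A+BK_\delta$ satisfy
\[
\norm M=O(\delta^g),\qquad
\sup_{k\ge0}\delta^k\norm{M^{-k}}=O(\delta^p).
\]
Then some monotone admissible schedule has length at most $g$ and spread at
most $p$.
\end{proposition}

\begin{proof}
We assume $\delta\ge2$, pass to subsequences freely, and mostly omit
$\delta$ from the notation.

\medskip\noindent\textit{Step 1: making the inverse a contraction.}
Put
\[
G:=\sum_{k\ge0}M^{-k}(M^{-k})^\top,\qquad N:=G^{-1/2}M^{-1}G^{1/2}.
\]
Since $M^{-1}G(M^{-1})^\top=G-I$, we have $\norm N\le1$. Powers of $M$
commute, so $M^{-k}G(M^{-k})^\top\preceq\norm{M^{-k}}^2G$ for every integer
$k$. Hence
\begin{equation}\label{eq:N-powers}
\norm{N^k}\le\norm{M^{-k}},\qquad k\in\mathbb Z.
\end{equation}
Fix $j<\mu$. The row vectors $\eta$ with $\eta[B,\dots,A^{j-1}B]=0$ form a
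space of dimension $n-d_j$, and they satisfy $\eta M^k=\eta A^k$ for
$0\le k\le j$. For $\zeta:=\eta M^jG^{1/2}$ we therefore have
\[
\norm{\zeta N^j}^2=\eta G\eta^\top\ge\norm\eta^2,\qquad
\norm\zeta^2=\norm{\zeta N^j}^2+\sum_{k=1}^j\norm{\eta A^k}^2 .
\]
Writing $\sigma_1\ge\dots\ge\sigma_n$ for singular values, we obtain
\begin{equation}\label{eq:N-rank}
\sigma_{n-d_j}(N^j)\ge\Bigl(1+\sum_{k=1}^j\norm{A^k}^2\Bigr)^{-1/2},
\qquad 1\le j<\mu.
\end{equation}

\medskip\noindent\textit{Step 2: reduction to one time scale.}
Put $\theta:=\delta/2$, $\rho:=\theta+1$, and
$Q:=\sum_{k\ge0}\theta^{2k}N^k(N^k)^\top$. Then $Q\succ I$, and
$\norm Q=O(\delta^{2p})$ by \eqref{eq:N-powers}. Because
$\theta^2NQN^\top=Q-I$, the matrix $U:=\theta(Q-I)^{-1/2}NQ^{1/2}$ is
orthogonal. Define $Z:=\rho^{-1}Q^{1/2}UQ^{-1/2}$. Then
\[
\rho Z-\theta N=\bigl(Q^{1/2}-(Q-I)^{1/2}\bigr)UQ^{-1/2},\qquad
Z^{-1}=\frac\rho\theta\,N^{-1}(I-Q^{-1})^{1/2}.
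\]
The first matrix is a product of contractions. It follows that
\begin{equation}\label{eq:Z}
\norm Z\le1,\qquad\norm{Z-N}\le2/\rho,\qquad\norm{Z^{-1}}\le2\norm M .
\end{equation}

\medskip\noindent\textit{Step 3: the schedule.}
Write $Z=O_1\diag(\rho^{-\lambda_k})O_2$ with $O_1,O_2$ orthogonal, and let
$\gamma:=\max_k\lambda_k$. By \eqref{eq:Z} and $|\det Z|=\rho^{-n}$, we have
$\lambda_k\ge0$ and $1\le\gamma\le g+o(1)$. For $t\in[0,1]$, set
\[
f_k(t):=\max\{0,\lambda_k-\gamma(1-t)\},\qquad
Y(t):=\diag(\rho^{f_k(t)})\,O_1^\top Q^{1/2},
\]
and $w_i^\delta(t):=\log_\rho\sigma_i(Y(t))$. Each $w_i^\delta$ is
nondecreasing and $\gamma$-Lipschitz, since each $f_k$ is. Moreover,
$Y(0)=O_1^\top Q^{1/2}$ and $Y(1)=O_2Z^{-1}Q^{1/2}=\rho\,O_2Q^{1/2}U^\top$,
so
\begin{equation}\label{eq:w}
0\le w_i^\delta(0)\le p+o(1),\qquad w_i^\delta(1)=w_i^\delta(0)+1.
\end{equation}
The product of the $i$ largest singular values is comparable to the largest
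modulus of an $i\times i$ minor. Thus
\[
w_1^\delta(t)+\dots+w_i^\delta(t)
=\max_{|J|=|J'|=i}\Bigl(\log_\rho|\det Y(0)_{J,J'}|+\sum_{k\in J}f_k(t)\Bigr)+o(1).
\]
We may assume that the $\lambda_k$ converge and that the logarithms on the
right converge in $[-\infty,+\infty)$. From now on, $\gamma\in[1,g]$ denotes
the limit of $\max_k\lambda_k$. Then $w_i^\delta\to w_i$ pointwise, where
$w_1\ge\dots\ge w_n$, and each sum $w_1+\dots+w_i$ is convex and piecewise
linear with slopes in $\gamma\mathbb Z$. Being nondecreasing and
$\gamma$-Lipschitz, each $w_i$ has only the slopes $0$ and $\gamma$.

Choose $0=t_0<\dots<t_L=1$ so that all $w_i$ are affine on each
$[t_{s-1},t_s]$. Let $S_s$ consist of the $i$ with slope $\gamma$ there, and
let $\tau_s:=\gamma(t_s-t_{s-1})$. Then $a_i(s)=w_i(t_s)-w_i(0)$. By
\eqref{eq:w}, this is a schedule of length $\gamma\le g$, and convexity makes
it monotone. The ordering of the $w_i$ gives
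$a_{i+1}(s)-a_i(s)\le w_i(0)-w_{i+1}(0)$, so the spread is at most $p$.

\medskip\noindent\textit{Step 4: admissibility.}
Fix $j<\mu$ and an increasing subsequence $i_1<\dots<i_h$ of $\omega^j$. We
must show that $h\le d_j$. Extend $w_i$ to $[0,j]$ by $w_i(t+1)=w_i(t)+1$.
Cut each interval of the partition into $n$ pieces and repeat the result
periodically. In the new partition $0=t_0<\dots<t_{L'}=j$, there are
$s_1<\dots<s_h$ with
\begin{equation}\label{eq:moving}
w_{i_l}(t_{s_l-1})<w_{i_l}(t_{s_l}),\qquad l\in[h].
\end{equation}

Take singular value decompositions $Y(t)=E(t)D(t)R(t)$, where
$D(t)=\diag(\rho^{w_i^\delta(t)})$. If $Q^{1/2}=O_3D(0)O_3^\top$ with $O_3$
orthogonal, we may choose $E(0)=O_1^\top O_3$ and $E(1)=O_2O_3$. For
$0\le t\le t'\le1$, put
\[
X(t,t'):=E(t)^\top Y(t)Y(t')^{-1}E(t')=D(t)R(t)R(t')^\top D(t')^{-1}.
\]
The first expression gives $\norm{X(t,t')}\le1$ and
$X(0,1)=O_3^\top ZO_3$. The second bounds the modulus of the $(i,i')$ entry
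by $\rho^{w_i^\delta(t)-w_{i'}^\delta(t')}$. Also
$X(t,t')X(t',t'')=X(t,t'')$.

Factor $O_3^\top Z^jO_3$ along the partition and pass to the limit in each
factor. We obtain matrices $X_1,\dots,X_{L'}$ such that
\begin{equation}\label{eq:support}
(X_s)_{ii'}\ne0\quad\Longrightarrow\quad w_i(t_{s-1})\ge w_{i'}(t_s).
\end{equation}
Their product has rank at least $n-d_j$, by \eqref{eq:N-rank} and
\eqref{eq:Z}. The Cauchy--Binet formula gives sets
$J_0,\dots,J_{L'}\subset[n]$ of size $n-d_j$ with
$\det(X_s)_{J_{s-1},J_s}\ne0$ for all $s$. A nonzero term of this determinant
matches $J_s$ with $J_{s-1}$. By \eqref{eq:support}, for every $y\in\R$,
\[
\#\{i\in J_{s-1}:w_i(t_{s-1})<y\}\le\#\{i\in J_s:w_i(t_s)<y\}.
\]
In terms of $\phi_s(y):=\#\{i\notin J_s:w_i(t_s)<y\}$, this says that
\begin{equation}\label{eq:holes}
\phi_{s-1}(y)\ge\phi_s(y)+\#\{i:w_i(t_{s-1})<y\le w_i(t_s)\}.
\end{equation}
For $1\le s\le s_h$, let $y_s:=\max\{w_{i_l}(t_{s_l}):s_l\ge s\}$. These
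levels are nonincreasing in $s$, and each $\phi_s$ is nondecreasing in $y$.
Applying \eqref{eq:holes} successively with $y=y_s$ yields
\begin{equation}\label{eq:crossings}
d_j\ge\phi_0(y_1)\ge\sum_{s=1}^{s_h}\#\{i:w_i(t_{s-1})<y_s\le w_i(t_s)\}.
\end{equation}
Given $l$, choose $k\ge l$ with $y_{s_l}=w_{i_k}(t_{s_k})$. Then $y_s$ is
constant for $s_l\le s\le s_k$. By \eqref{eq:moving} and $i_l\le i_k$,
\[
w_{i_l}(t_{s_l-1})<y_{s_l}\le w_{i_l}(t_{s_k}).
\]
Hence $i_l$ is counted in \eqref{eq:crossings} for some $s\in[s_l,s_k]$. The
indices $i_l$ are distinct, so $h\le d_j$.
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
If an admissible schedule has length $g$ and spread $p$, then for large
$\delta$ there are feedbacks with $\norm{K_\delta}=O(\delta^g)$ and
$C(\delta,K_\delta)=O(\delta^p)$.
\end{proposition}

\begin{proof}
Define $w_n:=0$ and $w_i:=w_{i+1}+\max_s(a_{i+1}(s)-a_i(s))$, so that
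$w_1=p$. For $\delta\ge1$, the diagonal entries of
$D_s:=\diag(\delta^{w_i+a_i(s)})$ are nonincreasing in $i$, and
$D_L=\delta D_0$. The diagonal matrix $\Delta_s:=D_{s-1}D_s^{-1}$ has entries
$\delta^{-\tau_s}$ on $S_s$ and $1$ elsewhere. Set
\[
N_\delta:=\Delta_1V\Delta_2V\cdots\Delta_LV .
\]
Then $\norm{N_\delta^{-1}}\le\norm{V^{-1}}^L\delta^g$, and $N_\delta$
converges to the matrix $N_\infty$ of Property~\ref{prop:rank}. Furthermore,
\[
N_\delta=\delta^{-1}D_0HD_0^{-1},\qquad
H:=(D_1^{-1}VD_1)\cdots(D_L^{-1}VD_L).
\]
Each factor of $H$ is upper triangular with unit diagonal. It is bounded
uniformly in $\delta$, by the ordering of the entries of $D_s$. Thus
$H^{-1}-I$ is nilpotent and uniformly bounded, and
\[
\norm{e^{-2N_\delta^{-1}t}}
\le\delta^pe^{-2\delta t}\sum_{k<n}\frac{(2\delta t)^k}{k!}\norm{H^{-1}-I}^k
\le C'\delta^pe^{-\delta t},\qquad t\ge0,
\]
with $C'$ independent of $\delta$. It remains to apply
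Property~\ref{prop:realization} to $-N_\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
(i) Let $M=A+BK$ with $C(\delta,K)<+\infty$. All eigenvalues of $M$ have
modulus at least $\delta$. Since $\rank(M-A)\le r$, at most $r$ singular
values of $M$ exceed $\norm A$. Hence
\[
\delta^n\le|\det M|\le(1+\norm A)^{n-r}(\norm A+\norm B\norm K)^r,
\]
which proves (i).

(ii) By Proposition~\ref{prop:upper}, \eqref{eq:negative-powers}, and
Proposition~\ref{prop:lower}, any admissible schedule can be replaced by a
monotone admissible one with no larger length or spread. The assertions on
\eqref{eq:P} now follow from Property~\ref{prop:schedules}, and the upper
bound in \eqref{eq:main} follows from Proposition~\ref{prop:upper}.

For the lower bound, fix $c>0$. Let $F(\delta)\in[1,+\infty]$ be the infimum
of $\norm Q^{1/2}$ over all $(K,Q)$ such that $M=A+BK$ is invertible and
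\begin{equation}\label{eq:Stein}
\norm K\le c\delta^g,\qquad Q\succ0,\qquad
Q=I+(\delta/2)^2M^{-1}Q(M^{-1})^\top .
\end{equation}
Taking $Q=\sum_k(\delta/2)^{2k}M^{-k}(M^{-k})^\top$ and using
\eqref{eq:negative-powers}, we get $F(\delta)\le2\Chat(\delta,c\delta^g)$.

The function $F$ is definable in the real field expanded by
$t\mapsto t^g$. By Miller's theorem \cite{Miller}, this structure is
o-minimal, and each positive definable function on a half-line is asymptotic
at $+\infty$ to a positive multiple of a power. (For rational $g$, this is
the usual statement about semialgebraic functions.) So either
$F(\delta)=+\infty$ for all large $\delta$, and there is nothing to prove, or
$F(\delta)\sim c'\delta^p$ for some $c'>0$ and $p\ge0$. In the second case,
iterating \eqref{eq:Stein} gives
$(\delta/2)^k\norm{M^{-k}}\le\norm Q^{1/2}$ for all $k\ge0$. Apply
Proposition~\ref{prop:lower}, with $\delta/2$ in place of $\delta$, to pairs
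with $\norm Q^{1/2}\le2F(\delta)$. It gives $p\ge P(g)$, as required.

(iii) By \cite[Theorem~1]{QW}, $\inf_KC(\delta,K)\asymp\delta^{\mu-1}$. The
feedback in the proof of \cite[Proposition~2]{QW} attains this order and has
norm $O(\delta^\mu)$. Comparison with \eqref{eq:main} proves (iii). The
minimum defining $g_*$ exists by Property~\ref{prop:schedules}.
\end{proof}

\section{Proof of Theorem~\ref{thm:staircase}}
\label{sec:staircase}

In this section $(A,B)$ is balanced and $\mu\ge2$. A single linear program
then suffices, as we verify in Appendix~\ref{app:LP}.

\begin{lemma}\label{lem:LP}
For $g\ge n/r$, the number $P(g)$ is the minimum of $w_1-w_n$ over all
$w\in\R^n$ and all nonnegative arrays $(z_{ki})_{k\in[r],\,i\in[n]}$ such
that $\sum_iz_{1i}\le g$ and
\begin{align}
\sum_{k=1}^rz_{ki}&=1,&&i\le n,\label{eq:LPa}\\
\sum_{l\le i}z_{k+1,l}&\le\sum_{l<i}z_{kl},&&k<r,\ i\le n,\label{eq:LPb}\\
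w_{i+1}+\sum_{l\le k}z_{l,i+1}&\le w_i+\sum_{l<k}z_{li},&&k\le r,\ i<n.
\label{eq:LPc}
\end{align}
\end{lemma}

Keep $\mu$ fixed. For any positive integers $b,r$ with $b\le\mu r$, define
\begin{equation}\label{eq:beta}
\beta(b,r):=\max\Bigl\{\lambda_{\min}\Bigl(\sum_{i=1}^\mu T_iT_i^*\Bigr):
T_i\in\C^{r\times b},\ \sum_{i=1}^\mu T_i^*T_i=I_b\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:reduction}
Let $b:=\mu r-n$, so that $0\le b<r$. If $b\ge1$, then
$g_*=\mu-\beta(b,r)$.
\end{proposition}

\begin{proof}
We use the notation and standard identities of \cite[Chapter~I]{Macdonald};
a prime on a partition denotes its conjugate. By Lemma~\ref{lem:LP}, $g_*$ is
the minimum of $\sum_iz_{1i}$ subject to \eqref{eq:LPa}--\eqref{eq:LPc},
$w_n\ge0$, and $w_1\le\mu-1$. This minimum is attained at a rational point.

Suppose that $\ell z$ and $\kappa:=\ell w$ are integral, with $\ell\ge1$ an
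integer. Then \eqref{eq:LPa}--\eqref{eq:LPc} say exactly that there is a
Littlewood--Richardson tableau of shape $(\kappa+(\ell^n))/\kappa$ with
$\ell z_{ki}$ entries $k$ in row $i$. Indeed, \eqref{eq:LPb} is the lattice
condition and \eqref{eq:LPc} is column strictness. By the
Littlewood--Richardson rule, $g_*$ is the least ratio $\lambda_1/\ell$ such
that the Schur polynomial $s_\lambda(y)$ in $y=(y_1,\dots,y_r)$ occurs in
\[
\Sigma_\ell(y):=\sum_\kappa s_{(\kappa+(\ell^n))/\kappa}(y).
\]
The sum is over partitions with at most $n$ parts and
$\kappa_1\le(\mu-1)\ell$. We claim that
\begin{equation}\label{eq:identity}
\Sigma_\ell(y)=(y_1\cdots y_r)^{\mu\ell}\,
s_{(\ell^b)}(\underbrace{\bar y,\dots,\bar y}_{\mu}),\qquad
\bar y:=(y_1^{-1},\dots,y_r^{-1}).
\end{equation}

Put $\kappa'_i:=n$ for $i\le0$, and
\[
\pi^j_h:=\kappa'_{(j-1)\ell+h}-(n-jr),\qquad0\le j\le\mu,\quad h\in[\ell].
\]
Then $\pi^0=0$ and $\pi^\mu=(b^\ell)$. Column $(j-1)\ell+h$ of the skew shape
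has height $r-(\pi^j_h-\pi^{j-1}_h)$. The term indexed by $\kappa$ vanishes
unless all these heights are at most $r$, that is, unless
$\pi^0\subset\dots\subset\pi^\mu$ is a chain of partitions. Since $b<r$,
every such chain comes from exactly one $\kappa$ in the sum.

By the dual Jacobi--Trudi formula, the term is
$\det\bigl(e_{\kappa'_{i-\ell}-\kappa'_k-i+k}(y)\bigr)_{i,k\le\mu\ell}$, where
the $e_q$ are the elementary symmetric polynomials. Split this matrix into
$\ell\times\ell$ blocks. Above the block diagonal all subscripts exceed
$2r-b>r$, so the entries vanish. As $e_{r-q}(y)=e_r(y)e_q(\bar y)$ for every
integer $q$, the $j$th diagonal block has determinant
\[
e_r(y)^\ell\det\bigl(e_{\pi^j_k-\pi^{j-1}_h-k+h}(\bar y)\bigr)_{h,k\le\ell}
=e_r(y)^\ell\,s_{(\pi^j)'/(\pi^{j-1})'}(\bar y).
\]
Multiply over $j$ and sum over the chains. The branching rule gives
\eqref{eq:identity}.

We have $(y_1\cdots y_r)^{\mu\ell}s_\alpha(\bar y)=s_\lambda(y)$ with
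$\lambda_i=\mu\ell-\alpha_{r+1-i}$. Hence $\mu-g_*$ is the largest ratio
$\alpha_r/\ell$ for which the irreducible $GL_r$-module $\mathbb S_\alpha\C^r$
occurs in $\mathbb S_{(\ell^b)}(\C^\mu\otimes\C^r)$. By Cauchy's formula, this
happens exactly when $\mathbb S_\alpha\C^r\otimes\mathbb S_{(\ell^b)}\C^b$
occurs in the symmetric algebra of $\C^\mu\otimes\C^r\otimes\C^b$.

Finally, we apply Mumford's description of moment polytopes
\cite[Appendix]{Ness}, \cite{Brion}. For this representation it states the
following. The pairs of decreasingly ordered spectra of $\sum T_iT_i^*$ and
$\sum T_i^*T_i$ form a rational convex polyhedral cone. Its rational points
are the pairs $(\alpha/\ell,\tilde\alpha/\ell)$, with $\ell\ge1$ an integer,
such that $\mathbb S_\alpha\C^r\otimes\mathbb S_{\tilde\alpha}\C^b$ occurs in
that symmetric algebra. The slice on which the second spectrum is
$(1,\dots,1)$ is a rational polytope. The maximum \eqref{eq:beta} is
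therefore attained at a rational point of this slice, and it equals
$\mu-g_*$.
\end{proof}

Let $\beta_k:=\mu-g_k$. Then $\beta_0=0$, $\beta_{k+1}=1/(\mu-\beta_k)$, and
$\beta_k$ increases to $1/\xi=\mu-\xi$. Starting from $v_0:=(0,1)$, let
$v_{k+1}$ be the image of $v_k$ under the unimodular map
\begin{equation}\label{eq:map}
(b,r)\longmapsto(r,\mu r-b).
\end{equation}
The first coordinate of $v_k$ divided by the second is $\beta_k$, and
$v_k,v_{k+1}$ form a basis of $\mathbb Z^2$.

\begin{lemma}\label{lem:beta}
Let $1\le b<r$. Then $\beta(b,r)=b/r$ if $b/r>1/\xi$, and
$\beta(b,r)=\beta_k$ if $\beta_k\le b/r<\beta_{k+1}$.
\end{lemma}

\begin{proof}
In this proof $(b,r)$ ranges over all pairs allowed in \eqref{eq:beta}, and
$b':=\mu b-r$. Taking traces gives $\beta(b,r)\le b/r$. Equality holds if and
only if there are matrices $T_i$, not all zero, for which $\sum T_iT_i^*$ and
$\sum T_i^*T_i$ are both scalar. We then call $(b,r)$ \emph{tight}.

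\medskip\noindent\textit{Reflection.}
Suppose that $\beta:=\beta(b,r)>0$. Take optimal $T_i$, and put
$W_i:=(\sum_lT_lT_l^*)^{-1/2}T_i$. The $r\times\mu b$ matrix
$[W_1,\dots,W_\mu]$ has orthonormal rows, so $b'\ge0$. Complete it to a
unitary matrix by $b'$ further rows $[W_1',\dots,W_\mu']$. Then
\begin{equation}\label{eq:complement}
\sum_iW_i'W_i'^{\,*}=I_{b'},\qquad
\sum_iW_i'^{\,*}W_i'=\mu I_b-\sum_iW_i^*W_i .
\end{equation}
Since $\sum W_i^*W_i\preceq\beta^{-1}I_b$, the matrices $W_i'^{\,*}$ show that
\begin{equation}\label{eq:reflection}
\beta(b',b)\ge\mu-1/\beta(b,r)\qquad\text{if }b'\ge1.
\end{equation}
Conversely, suppose that $b'=0$ or that $(b',b)$ is tight. Start from
orthonormal rows $[W_1',\dots,W_\mu']$ with $\sum W_i'^{\,*}W_i'$ scalar, and
complete them to a unitary matrix. By \eqref{eq:complement}, $(b,r)$ is
tight.

\medskip\noindent\textit{Upper bound.}
We prove by induction on $k$ that $\beta(b,r)>\beta_k$ implies
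$b/r\ge\beta_{k+1}$. For $k=0$, this is the inequality $b'\ge0$. For $k\ge1$,
we have $b/r>\beta_1=1/\mu$, so $b'\ge1$. By \eqref{eq:reflection},
$\beta(b',b)>\beta_{k-1}$. The induction hypothesis gives
$\mu-r/b=b'/b\ge\beta_k$, which is the claim.

\medskip\noindent\textit{Lower bound.}
If $b/r=\beta_k$ with $k\ge1$, then $b'/b=\beta_{k-1}$, and $(b,r)$ is tight
by induction. If $\beta_k<b/r<\beta_{k+1}$ with $k\ge1$, then $(b,r)$ is a
combination of $v_k$ and $v_{k+1}$ with positive integer coefficients. Block
diagonal sums of optimal matrices for these two tight pairs give
$\beta(b,r)\ge\beta_k$. For $k=0$ this bound is trivial.

Now let $1/\xi<b/r<1$. We prove tightness by induction on $r$. If
$r>(\mu-1)b$, then $1/\xi<b'/b<1$. Thus $(b',b)$ is tight, and so is $(b,r)$.
If $r\le(\mu-1)b$, divide $[0,b]$ into $r$ equal intervals, which index rows,
and also into $b$ unit intervals, which index columns. Number the overlaps of
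positive length from left to right. Put the square root of the length of the
$q$th overlap in the corresponding position of $T_i$, where
$i\equiv q\pmod\mu$, and let all other entries be zero. The overlaps in one
row or column are consecutive, and there are at most
$\lceil r/b\rceil+1\le\mu$ of them. So each $T_i$ has at most one nonzero
entry in each row and column. It follows that $\sum T_i^*T_i=I_b$ and
$\sum T_iT_i^*=(b/r)I_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:staircase}]
In Lemma~\ref{lem:LP}, $g$ appears only as the right-hand side of a
constraint, so $P$ is convex and piecewise linear. Let $b=\mu r-n$. If $b=0$,
then $g_*=n/r=g_0$. Otherwise \eqref{eq:staircase} follows from
Proposition~\ref{prop:reduction} and Lemma~\ref{lem:beta}, because
$b/r=\mu-n/r$.

It remains to show that $g_*=n/r$ is equivalent to \eqref{eq:arithmetic}. The
left side of \eqref{eq:arithmetic} equals $q(b,r):=b^2+r^2-\mu br$, and
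$\gcd(n,r)=\gcd(b,r)$. If $n/r<\xi$, then $q(b,r)<0$, and both statements
hold. If $g_{k+1}<n/r\le g_k$, write $(b,r)=hv_k+h'v_{k+1}$ with integers
$h\ge1$ and $h'\ge0$. The map \eqref{eq:map} preserves $q$, so a computation
at $k=0$ gives
\[
q(b,r)=h^2+\mu hh'+h'^{\,2},\qquad\gcd(b,r)=\gcd(h,h')\le h.
\]
Thus \eqref{eq:arithmetic} holds if and only if $h'=0$, that is, if and only
if $n/r=g_k=g_*$.
\end{proof}

\section{Examples}
\label{sec:examples}

\noindent\textbf{Example 1: sharing the gain at no cost.}
The system $\dddot y=u_1$, $\dot v=u_2$ has indices $(3,1)$, so $n/r=2$. A
feedback that treats the two chains separately needs a gain of order
$\delta^3$. Take instead
\[
u_1=\delta^2v,\qquad u_2=-8\delta v-24\ddot y-32\delta\dot y-16\delta^2y .
\]
In the variables $(y,\dot y/\delta,\ddot y/\delta^2,v/\delta)$, the
closed-loop matrix is $\delta$ times the companion matrix of $(s+2)^4$. The
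gain and the prefactor are both $O(\delta^2)$, and both orders are optimal.

\medskip
\noindent\textbf{Example 2: a strict trade-off.}
Two double integrators and one single integrator form a balanced pair with
$(n,r)=(5,3)$. Here
\begin{equation}\label{eq:example}
P(g)=\max\{3-g,1\},\qquad g\ge5/3.
\end{equation}
Indeed, \eqref{eq:LPc} with $(k,i)=(1,1),(1,2),(3,3),(3,4)$ gives
$w_1-w_5\ge z_{12}+z_{13}+z_{33}+z_{34}$. Summing the first four columns of
$z$ row by row and using \eqref{eq:LPb}, we get
\[
4\le g+(1+z_{12}+z_{13})+(z_{33}+z_{34})\le g+1+w_1-w_5 .
\]
In the other direction, the sets
$\{3,4,5\}$, $\{2,4,5\}$, $\{1,3,5\}$, $\{1,2,4\}$, $\{1,2,3\}$, each with
duration $1/3$, form an admissible schedule of length $5/3$ and spread $4/3$.
Convexity and $P(2)=1$ give \eqref{eq:example}. So a gain of the least order
$\delta^{5/3}$ forces a prefactor of order at least $\delta^{4/3}$, while a
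prefactor of order $\delta$ requires the gain exponent $2$.

\medskip
\noindent\textbf{Example 3: the staircase for $\mu=3$.}
For balanced pairs of the following sizes, Theorem~\ref{thm:staircase} gives
\[
\begin{array}{c|ccccc}
(n,r)&(13,5)&(21,8)&(29,11)&(8,3)&(11,4)\\\hline
n^2+r^2-3nr&-1&1&5&1&5\\
g_*&13/5&21/8&8/3&8/3&3
\end{array}
\]
The ratio $n/r$ increases from left to right. The two optimal orders are
compatible in the first, second, and fourth cases only, although the
unconstrained optimal prefactor has order $\delta^2$ in all five.

\section{Appendix}
\label{sec:appendix}

\renewcommand{\thesubsection}{\Alph{subsection}}
\subsection{Proofs of the properties in Section~\ref{sec:preliminaries}}
\label{app:properties}

\begin{proof}[Proof of Property~\ref{prop:realization}]
By the Brunovsk\'y form \cite{Brunovsky}, after a fixed change of
coordinates the matrices $A+BK$ are exactly the matrices $M$ with
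\[
e_{i,k+1}^\top M=e_{i,k}^\top,\qquad i\in[r],\quad1\le k<\nu_i,
\]
where $(e_{i,k})$ is the standard basis grouped into chains. For invertible
$N$, the matrix $N^{-1}$ has this form if and only if $N$ belongs to
\[
\mathcal N:=\{F:e_{i,k}^\top F=e_{i,k+1}^\top\text{ for }i\in[r],\
1\le k<\nu_i\}.
\]
This affine space is the set of closed-loop matrices of the pair $(A',B')$
obtained by reversing each chain, which has the same indices. By Rosenbrock's
theorem, the limit of $N_\delta$ lies in the image of
\[
\Psi:GL_n(\R)\times\mathcal N\to\R^{n\times n},\qquad\Psi(T,F):=T^{-1}FT.
\]

The map $\Psi$ is a submersion. Indeed, up to conjugation by $T$, the range
of its derivative consists of the matrices $FX-XF+B'K'$, with $X$ and $K'$
arbitrary. If $Y$ annihilates all of them under the trace pairing, then
$YF=FY$ and $YB'=0$. Hence $YF^kB'=0$ for all $k$, and controllability gives
$Y=0$.

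So $\Psi$ has a continuous local right inverse near the limit of $N_\delta$.
This yields $T_\delta$, converging to an invertible matrix, with
$T_\delta N_\delta T_\delta^{-1}\in\mathcal N$. Absorb the fixed change of
coordinates into $T_\delta$, and take
$K_\delta:=B^+(T_\delta N_\delta^{-1}T_\delta^{-1}-A)$, where $B^+$ is the
pseudoinverse of $B$.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:schedules}]
Let $g=n/r\ge1$. At time $t\in(0,g)$, use the set
$\{\lceil kg-t\rceil:k\in[r]\}$. Its $r$ elements are distinct, it is
piecewise constant in $t$, and each job is used for total time $1$. This
defines a schedule of length $g$. Fix an interior time $t$ in each stage, and
label each letter of $\omega^j$ by $(h,t,k)$, where $h\in\{0,\dots,j-1\}$
numbers the copy of $\omega$. If the letter $(h',t',k')$ is later and larger,
then $hg+t\le h'g+t'$ and $kg-t<k'g-t'$. Adding these gives $h+k<h'+k'$. An
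increasing subsequence thus has at most $\min\{n,r+j-1\}$ terms. This is at
most $d_j$, because $d_j$ increases strictly until it reaches $n$.

In a monotone schedule, equal sets are consecutive. Merging them and deleting
empty sets preserves admissibility and increases neither length nor spread.
Only finitely many lists of sets remain. For each list, the durations
$\tau_s\ge0$ range over a compact polytope, on which the length is linear and
the spread is a sum of maxima of linear functions. Stages of duration zero
can again be deleted.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:rank}]
Every $i$ lies in some $S_s$, so $N_\infty$ is strictly upper triangular. Fix
$j<\mu$, and extend $S_s$ and $\Pi_s$ periodically to $s\le jL$. For
$0\le s\le jL$ and $i\in[n+1]$, let $h_s(i)$ be the largest length of a
strictly increasing subsequence of $\omega^j$ that uses only letters at least
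$i$ and stages after $s$. Then $h_s(i)-h_s(i+1)\in\{0,1\}$. Hence the set
$H_s:=\{i\in[n]:h_s(i)=h_s(i+1)\}$ satisfies
\[
|H_s\cap\{i,\dots,n\}|=n+1-i-h_s(i).
\]
By admissibility, $|H_s|\ge n-d_j$. Let $J_s$ consist of the $n-d_j$ largest
elements of $H_s$. Since $h_{s-1}\ge h_s$, each element of $J_{s-1}$ is at
most the element of $J_s$ of the same rank.

If $i\in S_s$, then $i$ can be placed in front of any subsequence counted by
$h_{s-1}(i+1)$, so $i\notin H_{s-1}$. Therefore
\[
\det(\Pi_sV)_{J_{s-1},J_s}=\det V_{J_{s-1},J_s}>0 .
\]
All minors of $\Pi_sV$ are nonnegative. The Cauchy--Binet formula now gives
$\det(N_\infty^{\,j})_{J_0,J_{jL}}>0$, which proves \eqref{eq:rank}.
\end{proof}

\subsection{The linear program for balanced pairs}
\label{app:LP}

\begin{proof}[Proof of Lemma~\ref{lem:LP}]
By the proof of Theorem~\ref{thm:tradeoff}, it suffices to consider monotone
schedules with nonempty sets. Put $n_i(s):=|S_s\cap[i]|$. Such a schedule is
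admissible if and only if $|S_s|\le r$ for all $s$. Necessity is clear. For
sufficiency, if $i<i'\in S_{s'}$ and $s\le s'$, then
$n_i(s)\le n_i(s')<n_{i'}(s')$. So increasing subsequences have at most $r$
terms in $\omega$, and at most $\min\{jr,n\}$ terms in $\omega^j$.

Let $z_{ki}$ be the total duration of the stages in which $i$ is the $k$th
smallest element. Then $y_{ki}:=\sum_{l\le i}z_{kl}$ is the total duration of
the stages with $n_i\ge k$. This gives \eqref{eq:LPa} and \eqref{eq:LPb}, and
the length is $y_{1n}$.

Conversely, let $z\ge0$ satisfy \eqref{eq:LPa} and \eqref{eq:LPb}. For
$0<t\le y_{kn}$, let $i_k(t)$ be the least $i$ with $t\le y_{ki}$. By
\eqref{eq:LPb}, if $i_{k+1}(t)$ is defined, then so is $i_k(t)$, and
$i_k(t)<i_{k+1}(t)$. Using the set of all defined $i_k(t)$ at time
$y_{1n}-t$, we obtain a monotone schedule with array $z$ and sets of size at
most $r$.

It remains to compute the spread. As a function of elapsed time,
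$a_{i+1}-a_i$ has slope $n_{i+1}-2n_i+n_{i-1}$. By monotonicity, it is convex
on each interval where $n_i$ is constant. Its maximum is therefore attained
at a moment when exactly the stages with $n_i<k$ have been completed, for
some $0\le k\le r+1$. Its value at that moment is $0$ if $k=0$ or $k=r+1$,
and otherwise it is
\[
\sum_{l\le k}z_{l,i+1}-\sum_{l<k}z_{li},
\]
which is nonnegative for $k=1$. Hence the spread is the least value of
$w_1-w_n$ allowed by \eqref{eq:LPc}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Brion}
M.~Brion,
\newblock Sur l'image de l'application moment,
\newblock in \emph{S\'eminaire d'Alg\`ebre Paul Dubreil et Marie-Paule
Malliavin}, Lecture Notes in Mathematics 1296, Springer, 1987, 177--192.

\bibitem{Brunovsky}
P.~Brunovsk\'y,
\newblock A classification of linear controllable systems,
\newblock \emph{Kybernetika}, 6 (1970), 173--188.

\bibitem{CGLW}
D.~Cheng, L.~Guo, Y.~Lin, and Y.~Wang,
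\newblock A note on overshoot estimation in pole placements,
\newblock \emph{Journal of Control Theory and Applications}, 2 (2004),
161--164.

\bibitem{DM}
H.~Derksen and V.~Makam,
\newblock Maximum likelihood estimation for matrix normal models via quiver
representations,
\newblock \emph{SIAM Journal on Applied Algebra and Geometry}, 5 (2021);
arXiv:2007.10206.

\bibitem{Fulton}
W.~Fulton,
\newblock Eigenvalues, invariant factors, highest weights, and Schubert
calculus,
\newblock \emph{Bulletin of the American Mathematical Society}, 37 (2000),
209--249.

\bibitem{GV}
I.~Gessel and G.~Viennot,
\newblock Binomial determinants, paths, and hook length formulae,
\newblock \emph{Advances in Mathematics}, 58 (1985), 300--321.

\bibitem{HQW}
S.~Huang, C.~Quan, and G.~Wang,
\newblock Asymptotic growth of optimal stabilization prefactors for the
Schr\"odinger equations,
\newblock arXiv:2609.28055, 2026.

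\bibitem{Izmailov}
R.~N.~Izmailov,
\newblock The peak effect in stationary linear systems with scalar inputs and
outputs,
\newblock \emph{Automation and Remote Control}, 48 (1987), 1018--1024.

\bibitem{KP}
V.~Katewa and F.~Pasqualetti,
\newblock Minimum-gain pole placement with sparse static feedback,
\newblock \emph{IEEE Transactions on Automatic Control}, 66 (2021), no.~8.

\bibitem{LZC}
X.~Li, B.~Zhou, and J.~Cao,
\newblock On bounds of the solution to the parametric Lyapunov equations with
applications,
\newblock \emph{Applied Mathematics and Computation}, 531 (2026), 130172.

\bibitem{Littelmann}
P.~Littelmann,
\newblock Paths and root operators in representation theory,
\newblock \emph{Annals of Mathematics}, 142 (1995), 499--525.

\bibitem{Macdonald}
I.~G.~Macdonald,
\newblock \emph{Symmetric Functions and Hall Polynomials},
\newblock 2nd ed., Oxford University Press, 1995.

\bibitem{McNaughton}
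R.~McNaughton,
\newblock Scheduling with deadlines and loss functions,
\newblock \emph{Management Science}, 6 (1959), 1--12.

\bibitem{MX}
V.~Mehrmann and H.~Xu,
\newblock An analysis of the pole placement problem II. The multi-input case,
\newblock \emph{Electronic Transactions on Numerical Analysis}, 5 (1997),
77--97.

\bibitem{Miller}
C.~Miller,
\newblock Expansions of the real field with power functions,
\newblock \emph{Annals of Pure and Applied Logic}, 68 (1994), 79--94.

\bibitem{Ness}
L.~Ness,
\newblock A stratification of the null cone via the moment map, with an
appendix by D.~Mumford,
\newblock \emph{American Journal of Mathematics}, 106 (1984), 1281--1329.

\bibitem{PS}
B.~T.~Polyak and G.~Smirnov,
\newblock Large deviations for non-zero initial conditions in linear systems,
\newblock \emph{Automatica}, 74 (2016), 297--307.

\bibitem{QW}
C.~Quan and G.~Wang,
\newblock Endpoint asymptotics of optimal stabilization prefactors,
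\newblock arXiv:2609.05863, 2026.

\bibitem{Rosenbrock}
H.~H.~Rosenbrock,
\newblock \emph{State-Space and Multivariable Theory},
\newblock Nelson, London, 1970.

\bibitem{Speyer}
D.~E.~Speyer,
\newblock Horn's problem, Vinnikov curves, and the hive cone,
\newblock \emph{Duke Mathematical Journal}, 127 (2005), 395--427.

\end{thebibliography}
\end{document}
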